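\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\E}{\mathbf E}
\DeclareMathOperator{\cov}{\mathbf{cov}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\tls}{\mathit{tls}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact asymptotic minimax risk in a multivariate errors-in-variables model $AX=B$ with normal errors and a general set of true inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the functional errors-in-variables model $AX\approx B$ with a fixed number of columns and $m\to\infty$ rows, whose errors are i.i.d.\ normal vectors. The true input matrix lies within Frobenius distance $o(\sqrt m)$ of a given set. This set is arbitrary, except that its normalized Gram matrices converge uniformly to a nonsingular limit. For bounded, continuous, symmetric bowl-shaped losses, we find the exact local asymptotic minimax risk for every linear functional of $X$, both when the error covariance is proportional to the identity and when it is completely unknown. The answer is expressed through the minimax risk of removing Gaussian noise from a matrix in the set. Whenever root-$m$ estimation is possible, the bound is attained by a randomized two-stage least squares estimator that builds its instruments from the data. A dichotomy follows. Either total least squares is asymptotically minimax for some linear functional, or $X$ is root-$m$ estimable with no knowledge of the error covariance, and never both.
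\end{abstract}

\section{Introduction}

An overdetermined system $AX\approx B$ with $m$ rows, in which both $A$ and $B$ are measured with error, is usually solved by total least squares (TLS). For uncorrelated errors of equal variance, the TLS estimator is consistent \cite{kvh,shk} and asymptotically normal \cite{gle,kt}. Kukush and Tsaregorodtsev \cite{kt}, whose paper is our starting point, use the latter fact to build confidence ellipsoids under normal errors. Although TLS is then the maximum likelihood method, its limit covariance exceeds the Cram\'er--Rao bound. The reason is that the true input matrix $A_0$ is a nuisance parameter whose size grows with $m$ \cite{ns}. One would like to know how much of this excess is unavoidable, and whether the assumption on the error covariance is needed at all.

The answers depend on what is known about $A_0$, and they have been found for particular kinds of knowledge. For unrestricted $A_0$, Nussbaum \cite{nus} proved that TLS is asymptotically minimax. For one regressor with i.i.d.\ true values, Reiers\o l \cite{rei} showed that nonnormality of these values makes the covariance assumption unnecessary. In that model Bickel and Ritov \cite{br} found the efficiency bounds with and without the assumption; see also \cite{vdv}. For $A_0$ in a known subspace of growing dimension, Chioda and Jansson \cite{cj} found the bound for invariant procedures. Pfanzagl \cite{pfa} and Strasser \cite{str} examined when bounds for i.i.d.\ nuisance parameters remain valid for nonrandom ones. We know of no result that covers a general set of inputs.

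Here we answer both questions for normal errors, fixed numbers of columns, and any set of inputs on which $A_0^\top A_0/m$ converges uniformly to a nonsingular matrix $V$. The set need not be convex or symmetric, and it need not have a probabilistic description. It is regarded as known up to perturbations of norm $o(\sqrt m)$. Under the TLS assumption on the errors, the result reads
\[
\text{information about $X$}\;=\;V-\text{minimax risk of denoising $A_0$},
\]
and a companion formula holds for unknown error covariance. The lower bounds apply to all estimators. In each of the two models, one estimator attains the finite bounds for countably many sets of inputs at once, and an explicit version of it does so for all stationary ergodic inputs with finite nonsingular second moments. Comparing the formulas, we find that TLS is optimal for some functional exactly when root-$m$ estimation is impossible with unknown error covariance.

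Several ideas in the proofs come from elsewhere. Conditioning on a statistic that is sufficient for $A_0$ is used in \cite{br,sc}. Adding artificial noise to mismeasured data goes back to \cite{cs}, and its use to split a Gaussian observation into independent parts is known as the coupled bootstrap or data fission \cite{olt,ldwr}. The cost of an unknown noise level in Bayesian denoising was computed in \cite{tdj}, and the same expression appears in \eqref{quad} below. Our random perturbation of a preliminary estimator is a variant of Le Cam's discretization \cite{lec}. Posterior correlations are controlled as in stochastic localization \cite{eld}.

Section~\ref{s2} introduces the model, the denoising risk, and the estimator. The results are stated in Section~\ref{s3} and summarized in Section~\ref{s4}. All proofs are in the Appendix.

We write $\ip HK=\tr H^\top K$, and $\|\cdot\|$ and $\dist$ refer to the corresponding Frobenius norm. Symmetric matrices are compared in the Loewner order. A standard normal matrix has i.i.d.\ $N(0,1)$ entries, and $\gamma$ is an $N(0,1)$ variable. The letter $c$ denotes positive constants that do not depend on $m$. An estimator is a sequence indexed by $m$, and it may be randomized.

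\section{Model, denoising risk, and estimator}\label{s2}

\subsection{The model and the TLS estimator}

Fix $n,d\ge1$ and put $p=n+d$. We observe $A\in\R^{m\times n}$ and $B\in\R^{m\times d}$, where
\[
C:=[A,B]=A_0[I_n,X]+\tilde C .
\]
The matrices $A_0$ and $X\in\R^{n\times d}$ are unknown and nonrandom. The following condition is always in force.
\begin{itemize}
\item[(i)] The rows of $\tilde C$ are i.i.d.\ $N(0,\Sigma)$, with unknown $\Sigma>0$.
\end{itemize}
The TLS method relies on one more condition.
\begin{itemize}
\item[(ii)] $\Sigma=\sigma^2I_p$, with unknown $\sigma>0$.
\end{itemize}
\emph{Model 1} assumes (i) and (ii), and \emph{Model 2} assumes only (i). The set of values of $\theta=(X,\Sigma)$ in Model $k$ is denoted by $\Theta_k$. Put
\[
L=[I_n,X],\quad N=\begin{bmatrix}-X\\ I_d\end{bmatrix},\quad S=N^\top\Sigma N,\quad
\Psi=(L\Sigma^{-1}L^\top)^{-1},\quad Q=\Sigma^{-1}L^\top\Psi .
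\]
Then $LN=0$, $LQ=I_n$, and $Q^\top\Sigma N=0$. Hence
\begin{equation}\label{TR}
CQ=A_0+\Xi\qquad\text{and}\qquad CN=B-AX
\end{equation}
are independent, and the rows of $\Xi$ and of $CN$ are i.i.d.\ $N(0,\Psi)$ and $N(0,S)$, respectively. The matrix $[Q,N]$ is invertible. The first $n$ rows of its inverse form $L$, and the last $d$ rows form a matrix $M$ with $MN=I_d$. Thus, for some $\Gamma\in\R^{d\times n}$,
\begin{equation}\label{M}
M=\Gamma L+[0,I_d],\qquad QL+NM=I_p,\qquad \Sigma=L^\top\Psi L+M^\top SM .
\end{equation}

We fix a point $\theta_0$ with first component $X_0$, and from now on $\Sigma,L,N,S,\Psi,Q,M$ denote the values at $\theta_0$. Values at a point $\theta_m$ carry the index $m$.

For a fixed parameter, the limit law in the next lemma is known \cite{gle,kt}. We need it for a moving parameter.

\begin{lemma}\label{ltls}
In Model 1, let $\theta_m\to\theta_0$ and $A_0^\top A_0/m\to V>0$. The least eigenvalue $\tilde\sigma^2$ of $C^\top C/m$ equals $\sigma_m^2+O_p(m^{-1/2})$. Moreover, $\sqrt m(\hat X_{\tls}-X_m)$ converges in distribution to $\Omega_{\tls}^{1/2}Z_0S^{1/2}$, where $Z_0$ is standard normal and
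\[
\Omega_{\tls}=V^{-1}+V^{-1}\Psi V^{-1}.
\]
\end{lemma}

So the TLS estimator of $\ip FX$ has asymptotic variance $s_{\tls}^2(F)=\tr(F^\top\Omega_{\tls}FS)$.

\subsection{Classes of inputs and their denoising risk}

A \emph{class} $\cA$ is a sequence of nonempty sets $\cA_m\subset\R^{m\times n}$, defined for all large $m$, with the following property.
\begin{itemize}
\item[(iii)] $\sup_{A_0\in\cA_m}\|A_0^\top A_0/m-V\|\to0$ for some $V>0$.
\end{itemize}
Let $\cA_m^\varepsilon=\{A_0:\dist(A_0,\cA_m)\le\varepsilon\sqrt m\}$. A \emph{local sequence} in Model $k$ consists of points $\theta_m\in\Theta_k$ tending to $\theta_0$ and of inputs with $\dist(A_0,\cA_m)=o(\sqrt m)$.

\begin{defin}
Let $\Xi$ have i.i.d.\ $N(0,\Psi)$ rows. For $H\in\R^{n\times d}$ put
\[
r_m(H,\varepsilon,\Psi)=\inf_\delta\sup_{A_0\in\cA_m^\varepsilon}\frac1m\E\|\delta(A_0+\Xi)-A_0H\|^2,
\]
where the \emph{denoiser} $\delta$ is a Borel map from $\R^{m\times n}$ to $\R^{m\times d}$. The \emph{denoising risk} of the class is
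\[
r(H)=\lim_{\varepsilon\downarrow0}\limsup_{m\to\infty}r_m(H,\varepsilon,\Psi).
\]
\end{defin}

For $H,K\in\R^{n\times d}$ define
\begin{gather}
J(H,K)=\ip H{VH}+\ip K{\Psi K}-r(H+K),\label{J}\\
D=(V^{-1}+\Psi^{-1})^{-1},\qquad \Delta(H)=\ip H{DH}-r(H).\notag
\end{gather}
The function $J$ will play the role of Fisher information. The argument $H$ is a direction of change of $X$, and $K$ is a direction of change of $\Sigma$. The quantity $\ip H{DH}$ is the risk of the best denoiser that applies one linear map to every row, so $\Delta$ is the gain from using any other denoiser. In Model 2 the following condition is decisive.
\begin{itemize}
\item[(iv)] $\Delta(H)>0$ for all $H\ne0$.
\end{itemize}

\begin{lemma}\label{lr}
The function $\sqrt r$ is a seminorm, $r(HO)=r(H)$ for orthogonal $O$, and $\Delta\ge0$. Furthermore,
\begin{equation}\label{Jid}
J(H,K)=\|(V+\Psi)^{-1/2}(VH-\Psi K)\|^2+\Delta(H+K).
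\end{equation}
If {\rm(iv)} holds, then $J(H,K)\ge c(\|H\|^2+\|K\|^2)$. Otherwise $J(H,K)=0$ for some pair with $H\neq0$.
\end{lemma}

\subsection{The estimator}

\begin{defin}\label{dadeq}
A \emph{dictionary} $\cD$ is a nonempty countable set of sequences $\delta=(\delta_m)$ of denoisers. It is \emph{adequate} for $(\cA,\Psi)$ if for every $H$ and $\eta>0$ there are $\delta\in\cD$, $\varepsilon\in(0,\eta]$, and $0<\Psi'\le\Psi$ with $\tr(\Psi-\Psi')<\varepsilon^2$ such that
\[
\limsup_{m\to\infty}\sup_{A_0\in\cA_m^\varepsilon}\frac1m\E\|\delta_m(A_0+\Xi')-A_0H\|^2\le r(H)+\eta .
\]
Here $\Xi'$ has i.i.d.\ $N(0,\Psi')$ rows.
\end{defin}

\begin{lemma}\label{ldict}
Given countably many classes, there is a dictionary that is adequate for each of them and each $\Psi>0$.
\end{lemma}

Fix a dictionary and put $\lambda=m^{-1/8}$. The basic operation is a \emph{regression step}, which takes as input a matrix $G\in\R^{p\times q}$, $q\in\{n,p\}$. Draw new independent standard normal matrices $Z\in\R^{m\times q}$ and $Z_1,Z_2,\ldots\in\R^{m\times n}$, and set
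\[
Y=CG+\lambda Z .
\]
Enumerate, independently of $m$, all quadruples $(\delta,G',\tau,l)$ in which $\delta\in\cD$, $G'$ is a rational $q\times n$ matrix, $\tau>0$ is rational, and $l\in\mathbb N$. The \emph{instruments} are the columns of $Y$ together with the columns of
\[
\delta_m(YG'+\tau Z_l)
\]
for the first $\lfloor\log m\rfloor$ quadruples. Let $P$ be the orthogonal projector onto their span. In Model 1 the step computes
\begin{equation}\label{step1}
[A^-,B^-]=C-\tilde\sigma^2\lambda^{-1}ZG^\top,\qquad W=PA^-,\qquad \hat X=(W^\top W)^{-1}W^\top B^- .
\end{equation}
In Model 2 it treats the artificial noise as an additional regressor:
\begin{equation}\label{step2}
W=P[A,\lambda^{-1}Z],\qquad \begin{bmatrix}\hat X\\ \hat\Lambda\end{bmatrix}=(W^\top W)^{-1}W^\top B .
\end{equation}

\begin{defin}
The estimator $\hat X_k$ for Model $k$ is computed in two stages.
\begin{itemize}
\item[(a)] In Model 1, let $\tilde Q$ be the value of $Q$ at $(\hat X_{\tls},I_p)$. In Model 2, run the step with $G=I_p$, and let $\tilde Q$ solve $[I_n,\hat X]\tilde Q=I_n$, $\hat\Lambda^\top\tilde Q=0$.
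\item[(b)] Draw a standard normal $Z_*\in\R^{p\times n}$ and run the step with $G=\tilde Q+m^{-1/4}Z_*$. Its output $\hat X$ is $\hat X_k$.
\end{itemize}
Let $\hat\Omega$ be the upper left $n\times n$ block of $(W^\top W/m)^{-1}$ from stage (b), and let $\hat S=(B-A\hat X_k)^\top(B-A\hat X_k)/m$. Any quantity that is undefined for the observed data is given an arbitrary fixed value.
\end{defin}

\section{Main results}\label{s3}

A \emph{loss} $\ell$ is a bounded, continuous, even function on $\R$ that is nondecreasing on $[0,\infty)$, with $\ell(0)=0$. For a nonzero $F\in\R^{n\times d}$, the local asymptotic risk of an estimator $\hat X$ in Model $k$ is
\[
\cR_k(\hat X)=\lim_{\varepsilon\downarrow0}\limsup_{m\to\infty}\ \sup_{\theta\in\Theta_k,\ \|\theta-\theta_0\|\le\varepsilon}\ \sup_{A_0\in\cA_m^\varepsilon}\E\ell\bigl(\sqrt m\,\ip F{\hat X-X}\bigr).
\]
Define
\begin{equation}\label{s}
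s_1(F)=\max_{H\ne0}\frac{\ip{FS^{1/2}}H}{\sqrt{J(H,0)}},\qquad
s_2(F)=\max_{(H,K)\ne0}\frac{\ip{FS^{1/2}}H}{\sqrt{J(H,K)}} .
\end{equation}
The second formula applies under (iv). If (iv) fails, put $s_2(F)=\infty$ and read $\E\ell(s_2(F)\gamma)$ as $\sup\ell$.

\begin{thm}\label{tlow}
Assume {\rm(i)} and {\rm(iii)}, and let $\theta_0\in\Theta_k$, $k\in\{1,2\}$. For every estimator $\hat X$, every $F\ne0$, and every loss,
\[
\cR_k(\hat X)\ge\E\ell\bigl(s_k(F)\gamma\bigr).
\]
\end{thm}

The next lemma shows that the instruments retain all the information that this bound allows. It requires no smoothness of the denoisers.

\begin{lemma}\label{lgram}
Let $\cD$ be adequate for $(\cA,\Psi)$. Along a local sequence, run the regression step with nonrandom matrices $G_m\to G$, where $G=I_p$ or $G=Q$. Put $\Xi^+=\tilde CG_m+\lambda Z$. Then, uniformly on bounded sets of $H\in\R^{n\times d}$ and $K\in\R^{q\times d}$,
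\begin{equation}\label{gram}
\frac1m\|P(A_0H-\Xi^+K)\|^2\ge\ip H{VH}+\ip{GK}{\Sigma GK}-r(H+LGK)-o_p(1).
\end{equation}
\end{lemma}

\begin{thm}\label{tup}
Assume {\rm(i)} and {\rm(iii)}, let $\theta_0\in\Theta_k$, and let $\cD$ be adequate for $(\cA,\Psi)$. If $k=2$, assume also {\rm(iv)}.
\begin{itemize}
\item[\rm(a)] Along every local sequence, $\hat S\to S$ in probability, and
\begin{equation}\label{clt}
\sqrt m\,\hat\Omega^{-1/2}(\hat X_k-X_m)\hat S^{-1/2}
\end{equation}
converges in distribution to a standard normal matrix.
\item[\rm(b)] $\cR_k(\hat X_k)=\E\ell(s_k(F)\gamma)$ for every $F\ne0$ and every loss.
\item[\rm(c)] In Model 1, statement {\rm(a)} holds for any dictionary, any $\theta_m\to\theta_0$, and any inputs with $A_0^\top A_0/m\to V>0$, whether or not they are close to the class. Moreover, $\hat\Omega\le\Omega_{\tls}+o_p(1)$.
\end{itemize}
\end{thm}

Together with Lemma~\ref{ldict}, the two theorems give
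\[
\min_{\hat X}\cR_k(\hat X)=\E\ell\bigl(s_k(F)\gamma\bigr)
\]
for every class, in both models. When $s_2=\infty$, every estimator has this risk. The estimator $\hat X_k$ does not depend on $\theta_0$, $F$, or $\ell$.

By \eqref{clt}, an asymptotic confidence ellipsoid for $Xu$, $u\ne0$, consists of the $x\in\R^n$ for which
\[
m(\hat X_ku-x)^\top\hat\Omega^{-1}(\hat X_ku-x)\big/(u^\top\hat Su)
\]
is at most a quantile of $\chi^2_n$. In Model 1, part (c) shows that the ellipsoid keeps its level, and is asymptotically no larger than the TLS ellipsoid, even if the class is specified wrongly.

\begin{rem}
The enlargement of $\cA_m$ cannot be omitted. If $\cA_m$ is a single matrix, then $r=0$ and $s_1^2(F)=\tr(F^\top V^{-1}FS)$, with $S=\sigma^2(I_d+X_0^\top X_0)$. Exact knowledge of $A_0$ would allow us to regress $B$ on $A_0$, which replaces $S$ by $\sigma^2I_d$.
\end{rem}

We call TLS asymptotically minimax for $F$ if it attains the bound of Model 1 for every loss.

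\begin{cor}\label{cdich}
Assume {\rm(i)} and {\rm(iii)}, and let $\theta_0\in\Theta_1$.
\begin{itemize}
\item[\rm(a)] Suppose that {\rm(iv)} holds. Then $s_1(F)<s_{\tls}(F)$ for all $F\ne0$, so TLS is asymptotically minimax for no $F$. The estimator $\hat X_2$ with an adequate dictionary is $\sqrt m$-consistent along every local sequence in Model 2.
\item[\rm(b)] Suppose that {\rm(iv)} fails. Then TLS is asymptotically minimax for some $F\ne0$, and for all of them if $n=1$. No estimator of any nonzero linear functional of $X$ is $\sqrt m$-consistent along every local sequence in Model 2.
\end{itemize}
\end{cor}

Finally, we evaluate the bounds for two families of classes. If $r(H)=\ip H{D_*H}$ for a symmetric matrix $D_*$, then (iv) means $D_*<D$. Maximization in \eqref{s} gives $s_k^2(F)=\tr(F^\top\Omega_kFS)$, where
\begin{equation}\label{quad}
\Omega_1^{-1}=V-D_*,\qquad \Omega_2^{-1}=V-D_*-D_*(\Psi-D_*)^{-1}D_*,
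\end{equation}
the second formula being valid under (iv).

Let $(\alpha_i)_{i\in\mathbb Z}$ be a stationary ergodic sequence in $\R^n$ with $\E\alpha_0\alpha_0^\top=V>0$. Call a class \emph{typical} for $(\alpha_i)$ if it has two properties. First, the matrix with rows $\alpha_1^\top,\dots,\alpha_m^\top$ lies in $\cA_m$ with probability tending to one. Second, for each $j\geq0$, the empirical law of the $m$ cyclic blocks of $2j+1$ consecutive rows of $A_0$ tends to the law of $(\alpha_{-j},\dots,\alpha_j)$ in the quadratic Wasserstein distance, uniformly on $\cA_m$. Typical classes exist by the ergodic theorem. Any nonrandom sequence of inputs with these limiting block laws can be added to such a class.

The \emph{window dictionary} consists of the denoisers that map a matrix with rows $t_i^\top$ to the matrix with rows $g(t_{i-j},\dots,t_{i+j})^\top$, indices being taken modulo $m$. For each $j\geq0$, the function $g$ runs through a fixed countable set of Lipschitz maps that is uniformly dense in the continuous compactly supported maps $\R^{n(2j+1)}\to\R^d$.

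\begin{cor}\label{cex}
Assume {\rm(i)}.
\begin{itemize}
\item[\rm(a)] Let $\cA_m$ consist of all $A_0$ with $A_0^\top A_0=mV$ whose columns lie in a given subspace of dimension $\kappa m+o(m)$, $0<\kappa\le1$. Then {\rm(iv)} holds if and only if $\kappa<1$, and
\[
\Omega_1=V^{-1}+\kappa V^{-1}\Psi V^{-1},\qquad \Omega_2=V^{-1}+\frac\kappa{1-\kappa}V^{-1}\Psi V^{-1}\quad(\kappa<1).
\]
\item[\rm(b)] Let $\cA$ be typical for $(\alpha_i)$, and let $\xi_i$ be i.i.d.\ $N(0,\Psi)$ and independent of $(\alpha_i)$. Then \eqref{quad} holds with
\[
D_*=\E\cov(\alpha_0\mid\alpha_i+\xi_i,\ i\in\mathbb Z).
\]
The window dictionary is adequate for all such classes and all $\Psi$. For $n=1$, condition {\rm(iv)} fails if and only if the $\alpha_i$ are i.i.d.\ centered normal.
\end{itemize}
\end{cor}

\begin{rem}
Part (a) with $\kappa=1$ gives the bound of \cite{nus}. For $\kappa<1$, the matrix $\Omega_2$ gives Bekker's \cite{bek} covariance of the limited information maximum likelihood estimator, in agreement with \cite{cj}. For $n=d=1$ and centered i.i.d.\ $\alpha_i$, part (b) gives the bounds of \cite{br}.
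\end{rem}

\section{Conclusion}\label{s4}

For normal errors and fixed $n$ and $d$, the local asymptotic minimax risk in the model $AX\approx B$ depends on a class of inputs only through $V$ and its denoising risk. The same quantity decides whether TLS can be improved and whether condition (ii) can be dropped.

For a general class, the dictionary is built from nearly minimax denoisers, and we make no claim about the cost of computing them or about the speed of convergence to the bound. Normality is used essentially in the regression step. The corresponding problem for the general error laws of \cite{kt} is not solved here.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

For bounded $H$ and $\varepsilon$, projecting a denoiser onto a suitable ball of radius $c\sqrt m$ does not increase its loss on $\cA_m^\varepsilon$. We therefore take all nearly minimax denoisers to have values in such a ball.

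\subsection*{Proof of Lemma~\ref{ltls}}

We have
\[
C^\top C/m=L_m^\top(A_0^\top A_0/m)L_m+\sigma_m^2I_p+O_p(m^{-1/2}).
\]
The kernel of the first summand is spanned by the columns of $N_m$, and its nonzero eigenvalues are bounded away from zero. Let $\hat N$ be the value of $N$ at $\hat X_{\tls}$. Its columns span the invariant subspace for the $d$ least eigenvalues of $C^\top C$. By the perturbation bounds of Weyl and of Davis and Kahan, these eigenvalues of $C^\top C/m$ are $\sigma_m^2+O_p(m^{-1/2})$, and $\hat X_{\tls}-X_m=O_p(m^{-1/2})$.

It follows that $(C^\top C/m-\sigma_m^2I_p)\hat N=\hat N\cdot O_p(m^{-1/2})$. Multiply on the left by $Q_m^\top$, and use $Q_m^\top N_m=0$ and $Q_m^\top(C^\top C/m-\sigma_m^2I_p)=VL+o_p(1)$. This gives
\[
V(\hat X_{\tls}-X_m)=(CQ_m)^\top(CN_m)/m+o_p(m^{-1/2}).
\]
The claim follows from the independence in \eqref{TR}, since $(CQ_m)^\top CQ_m/m\to V+\Psi$ in probability.

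\subsection*{Proof of Lemma~\ref{lr}}

Denoisers can be added, rescaled, and multiplied by $O$ on the right. With Minkowski's inequality, this proves the first two claims. The denoiser $T\mapsto T(V+\Psi)^{-1}VH$ has normalized risk $\ip H{DH}+O(\varepsilon)+o(1)$ on $\cA_m^\varepsilon$, so $\Delta\ge0$. Formula \eqref{Jid} follows from
\[
D=V-V(V+\Psi)^{-1}V=\Psi-\Psi(V+\Psi)^{-1}\Psi=V(V+\Psi)^{-1}\Psi .
\]

Under (iv), $J(H,K)=0$ forces $H+K=0$ and $VH=\Psi K$, whence $H=K=0$. Since $J$ is continuous and homogeneous of degree two, the lower bound follows. If $\Delta(H_0)=0$ with $H_0\ne0$, take $H=(V+\Psi)^{-1}\Psi H_0$ and $K=(V+\Psi)^{-1}VH_0$.

\subsection*{Proof of Lemma~\ref{ldict}}

For each class and all rational $H'$, $\varepsilon>0$, and $\Psi'>0$, include a sequence of denoisers whose maximal normalized risks are within $1/m$ of $r_m(H',\varepsilon,\Psi')$. If $\Psi'\le\Psi$, then $r_m(H',\varepsilon,\Psi')\le r_m(H',\varepsilon,\Psi)$. Indeed, one can add the missing noise, apply a denoiser for $\Psi$, and average over the added noise.

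Given $H$, $\eta$, and $\Psi$, choose a rational $H'$ close to $H$. Then choose a rational $\varepsilon\le\eta$ for which $\limsup_m r_m(H',\varepsilon,\Psi)$ is close to $r(H')$, and a rational $0<\Psi'\le\Psi$ with $\tr(\Psi-\Psi')<\varepsilon^2$. The corresponding sequence is as required, because $r$ is continuous and $\|A_0(H-H')\|\le c\sqrt m\|H-H'\|$.

\subsection*{Proof of Theorem~\ref{tlow}}

Fix $H$ and $K$ with $\beta:=\ip{FS^{1/2}}H\ne0$, where $K=0$ if $k=1$. Put $g(j)=\E\ell(\beta\gamma/\sqrt j)$ for $j>0$, and $g(0)=\sup\ell$. The function $g$ is continuous, nonincreasing, and convex, since it is a mixture of the functions $j\mapsto\Pr(|\gamma|>b\sqrt j)$, $b>0$. In parts (a)--(d) we prove that
\begin{equation}\label{goal}
\cR_k(\hat X)\ge g\bigl(J(H,K)\bigr).
\end{equation}
Let $\varepsilon\in(0,1)$. In this proof the constants $c$ do not depend on $\varepsilon$. We work along a subsequence of $m$ on which $r_m(H+K,\varepsilon,\Psi)\ge r(H+K)-\varepsilon$.

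\medskip
(a) \emph{A prior with small posterior correlations.} For a normal mean restricted to a compact set and a quadratic loss, the minimax risk equals the supremum of the Bayes risks (the minimax theorem, \cite[Ch.~2]{lec}). So there is a random $A_1\in\cA_m^\varepsilon$ such that the Bayes risk for estimating $A_1(H+K)$ from $A_1+\Xi$ is at least $m(r(H+K)-2\varepsilon)$. This remains true if the noise covariance is increased to $s\Psi$, $s\ge1$.

We use the following fact from filtering; see, e.g., \cite{eld}. Let a bounded random vector $a$ be observed through $y_\tau=\tau a+w_\tau$, where $w$ is an independent standard Brownian motion. Then $y_\tau$ is sufficient for the path up to time $\tau$, and $d\E(a\mid y_\tau)=\cov(a\mid y_\tau)\,dw'_\tau$ for a standard Brownian motion $w'$. By the It\^o isometry,
\[
\int_0^\infty\E\|\cov(a\mid y_\tau)\|^2d\tau\le\E\|a\|^2 .
\]
Apply this to $a=\operatorname{vec}(A_1\Psi^{-1/2})$, with $\tau=1/s$. We obtain a number $s=s_m\in[1,1+\varepsilon^2]$ for which
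\begin{equation}\label{loc}
\E\|\cov(\operatorname{vec}A_1\mid T)\|^2\le cm/\varepsilon^2,\qquad T:=A_1+\Xi_1+\Xi .
\end{equation}
Here $A_1$, $\Xi_1$, $\Xi$ are independent, and $\Xi_1$ has i.i.d.\ $N(0,(s-1)\Psi)$ rows.

Put $A_2=A_1+\Xi_1$ and
\[
x=A_2H-\Xi K=A_2(H+K)-TK,\qquad \bar x=\E(x\mid T).
\]
Gaussian regression gives $A_2=s^{-1}A_1+(1-s^{-1})T+\Xi_2$, where $\Xi_2$ is independent of $(A_1,T)$ and has i.i.d.\ $N(0,(1-s^{-1})\Psi)$ rows. Thus
\begin{equation}\label{dec}
x-\bar x=\chi+\Xi_2(H+K),\qquad \chi:=s^{-1}\bigl(A_1-\E(A_1\mid T)\bigr)(H+K).
\end{equation}
By (iii) and the choice of $A_1$, for large $m$,
\begin{equation}\label{info}
\frac1m\E\|\bar x\|^2\le\frac1m\E\|x\|^2-\frac1m\E\|\chi\|^2\le J(H,K)+c\varepsilon .
\end{equation}

\medskip
(b) \emph{A path in the model.} Let $\zeta\in\R^{m\times d}$ be standard normal and independent of everything above. For $t\in\R$ put $h=t/\sqrt m$ and
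\[
C_t=TL+(\zeta+hx)S^{1/2}M .
\]
Equivalently,
\[
C_t=A_2(L+hHS^{1/2}M)+\bigl\{\Xi(L-hKS^{1/2}M)+\zeta S^{1/2}M\bigr\}.
\]
Fix $t$. The term in braces is independent of $A_2$ and has i.i.d.\ centered normal rows. By \eqref{M}, their covariance tends to $\Sigma$, and it equals $\Sigma$ when $K=0$. Again by \eqref{M}, for large $m$,
\[
L+hHS^{1/2}M=R_h\,[I_n,\ X_0+hR_h^{-1}HS^{1/2}],\qquad R_h:=I_n+hHS^{1/2}\Gamma .
\]
So, given $A_2$, the matrix $C_t$ follows Model $k$, with a parameter that tends to $\theta_0$ and satisfies $\sqrt m\ip F{X-X_0}\to\beta t$. Its true input $A_2R_h$ belongs to $\cA_m^{c\varepsilon}$ with probability tending to one.

Let $\rho_m$ be the maximal risk of $\hat X$ over the $c\varepsilon$-neighborhoods in the definition of $\cR_k$, and put $\varphi=\sqrt m\ip F{\hat X-X_0}$. Since $\ell$ is bounded and uniformly continuous,
\begin{equation}\label{path}
\E\ell\bigl(\varphi(C_t)-\beta t\bigr)\le\rho_m+o(1)\qquad\text{for each }t .
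\end{equation}

\medskip
(c) \emph{Replacing $x$ by $\bar x$.} For fixed $t$, we show that the total variation distance between the laws of $(T,\zeta+hx)$ and $(T,\zeta+h\bar x)$ tends to zero. The matrix $\zeta+h\Xi_2(H+K)$ is independent of $(A_1,T)$ and has i.i.d.\ centered normal rows with covariance $I_d+O(1/m)$. Its Kullback--Leibler divergence from $\zeta$ is $O(1/m)$. By \eqref{dec}, it remains to compare $\zeta+h\chi$ with $\zeta$, given $T$.

Let $\chi'$ be a conditionally independent copy of $\chi$. The variable $\ip\chi{\chi'}$ has conditional mean zero and is bounded by $cm$. Hence the conditional chi-square divergence is
\[
\E\bigl(e^{h^2\ip\chi{\chi'}}\mid T\bigr)-1\le\frac{c_t}{m^2}\E\bigl(\ip\chi{\chi'}^2\mid T\bigr)\le\frac{c_t'}{m^2}\|\cov(\operatorname{vec}A_1\mid T)\|^2 ,
\]
with constants depending on $t$. Its mean tends to zero by \eqref{loc}. Therefore \eqref{path} also holds with $C_t$ replaced by $\bar C_t=TL+(\zeta+h\bar x)S^{1/2}M$.

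\medskip
(d) \emph{The Bayes risk.} Give $t$ an independent $N(0,b^2)$ prior. The posterior law of $t$ given $(T,\zeta+h\bar x)$ is normal with variance $(\|\bar x\|^2/m+b^{-2})^{-1}$. By Anderson's lemma, the posterior expected loss is smallest at $\beta$ times the posterior mean. Integrating \eqref{path} by dominated convergence, and then using Jensen's inequality and \eqref{info}, we get
\[
\rho_m+o(1)\ge\E g\bigl(\|\bar x\|^2/m+b^{-2}\bigr)\ge g\bigl(J(H,K)+c\varepsilon+b^{-2}\bigr).
\]
Letting $m\to\infty$, $b\to\infty$, and $\varepsilon\to0$ proves \eqref{goal}. Maximization over $H$ and $K$ gives the theorem for $k=1$, and for $k=2$ under (iv).

\medskip
(e) \emph{Model 2 when {\rm(iv)} fails.} Take $H\ne0$ and $K$ with $J(H,K)=0$. After multiplying both on the right by an orthogonal matrix, we may assume that $FS^{1/2}H^\top\ne0$. Then there are matrices $R$ arbitrarily close to $I_n$ with $\ip{FS^{1/2}}{R^{-1}H}\ne0$.

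The substitution $A\mapsto AR$ maps $\theta_0$ to a point $\theta_0'\in\Theta_2$, and $\cA$ to the class $\cA R$. It preserves $S$ and replaces $V$, $\Psi$, $r(\cdot)$ by $R^\top VR$, $R^\top\Psi R$, $r(R\,\cdot)$. So the new function $J$ vanishes at $(R^{-1}H,R^{-1}K)$. By \eqref{goal}, the local risk of $\hat X$ for the functional $F$ at $(\theta_0',\cA R)$ is $\sup\ell$. Each neighborhood of $(\theta_0,\cA)$ contains a neighborhood of such a pair. Hence $\cR_2(\hat X)=\sup\ell$.

\subsection*{Proof of Lemma~\ref{lgram}}

We have $Y=A_0L_mG_m+\Xi^+$. The rows of $\Xi^+$ are i.i.d.\ $N(0,\Phi_m)$, where $\Phi_m=G_m^\top\Sigma_mG_m+\lambda^2I_q\to G^\top\Sigma G$. Since $(I-P)Y=0$,
\[
\|P(A_0H-\Xi^+K)\|^2=\|A_0H-\Xi^+K\|^2-\|(I-P)A_0(H+L_mG_mK)\|^2 .
\]
After division by $m$, the first term on the right converges in probability to $\ip H{VH}+\ip{GK}{\Sigma GK}$, uniformly on bounded sets. It suffices to prove that
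\begin{equation}\label{approx}
m^{-1/2}\|(I-P)A_0H\|\le\sqrt{r(H)}+o_p(1)
\end{equation}
uniformly in $\|H\|=1$. Both $m^{-1/2}\|(I-P)A_0H\|$ and $\sqrt{r(H)}$ are Lipschitz in $H$ with a fixed constant, so we may fix $H$. Let $\eta>0$, and take $\delta,\varepsilon,\Psi'$ from Definition~\ref{dadeq}. Define
\[
\mathcal G=\bigl\{t\in\R^{m\times n}:\ m^{-1/2}\|\delta_m(t)-A_0H\|\le\sqrt{r(H)+3\eta}+\eta\bigr\}.
\]

\medskip
(a) \emph{One trial succeeds with probability bounded away from zero.} Choose a rational $\tau>0$ with $\varepsilon_1^2:=\tr(\Psi-\Psi')+2n\tau^2<\varepsilon^2$. For either value of $G$ there is a matrix $G^0$ with $GG^0=Q$. Choose a rational $G'$ so close to $G^0$ that, for large $m$,
\[
\Psi\le G'^\top\Phi_mG'+\tau^2I_n\le\Psi+2\tau^2I_n,\qquad \|A_0(L_mG_mG'-I_n)\|\le\tfrac12(\varepsilon-\varepsilon_1)\sqrt m .
\]
Then $YG'+\tau Z_1$ has the law of $A_1+\Xi'$, where $A_1=A_0L_mG_mG'+\Xi''$. Here $\Xi''$ is independent of $\Xi'$ and has i.i.d.\ centered normal rows, whose covariance has trace at most $\varepsilon_1^2$.

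With probability tending to one, $A_1\in\cA_m^\varepsilon$ and $\|A_1-A_0\|\le\varepsilon\sqrt m\le\eta\sqrt m$. For such $A_1$ and large $m$, the normalized risk of $\delta_m$ at $A_1$ is at most $r(H)+2\eta$. By Markov's inequality, its normalized loss is at most $r(H)+3\eta$ with probability at least $\eta/(r(H)+3\eta)$. Hence there is $c_0>0$ such that, for large $m$,
\[
\Pr(YG'+\tau Z_1\in\mathcal G)\ge2c_0 .
\]

\medskip
(b) \emph{Some trial succeeds with probability tending to one.} Put $\pi(t)=\Pr(t+\tau Z_1\in\mathcal G)$ and $\mathcal F=\{t:\pi(t)\ge c_0\}$. By part (a), $\Pr(YG'\in\mathcal F)\ge c_0$.

By the Gaussian Poincar\'e inequality, a 1-Lipschitz function of a normal vector has variance at most the largest eigenvalue of the covariance matrix. So $\dist(YG',\mathcal F)$ has bounded variance. As it vanishes with probability at least $c_0$, its mean is bounded too, and it is $O_p(1)$. The Cauchy--Schwarz inequality applied to the normal likelihood ratio gives
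\[
\pi(t')^2\le\pi(t)\exp(\|t-t'\|^2/\tau^2).
\]
Taking $t=YG'$ and the nearest $t'\in\mathcal F$, we find that $1/\pi(YG')=O_p(1)$.

Given $Y$, the events $\{YG'+\tau Z_l\in\mathcal G\}$, $l\geq1$, are independent, and each has probability $\pi(YG')$. The number of indices $l$ for which $(\delta,G',\tau,l)$ is used tends to infinity. So one of these events occurs with probability tending to one. The columns of the corresponding matrix $\delta_m(YG'+\tau Z_l)$ lie in the range of $P$, and therefore
\[
m^{-1/2}\|(I-P)A_0H\|\le\sqrt{r(H)+3\eta}+\eta .
\]
Since $\eta$ is arbitrary, \eqref{approx} follows.

\subsection*{Proof of Theorem~\ref{tup}}

Fix a local sequence.

\medskip
\emph{Step 1. A regression step with nonrandom input.} Let $G_m$, $\Xi^+$, and $\Phi_m$ be as in Lemma~\ref{lgram} and its proof. Define
\[
U^0=\tilde C-\lambda^{-1}ZG_m^\top\Sigma_m,\qquad Z^0=\lambda^{-1}Z-\Xi^+\Phi_m^{-1}.
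\]
Both matrices have i.i.d.\ centered normal rows with covariance $O(\lambda^{-2})$, and both are uncorrelated with $\Xi^+$. They are therefore independent of the $\sigma$-field $\mathcal Y$ generated by $Y,Z_1,Z_2,\dots$. The projector $P$ is $\mathcal Y$-measurable and has rank $O(\log m)$. With $b_m=\lambda^{-1}\sqrt{\log m}$, we obtain
\begin{equation}\label{small}
\|PU^0\|+\|PZ^0\|=O_p(b_m),\qquad \|\lambda^{-1}PZ\|=O_p(\sqrt m).
\end{equation}
Put $U=U^0N_m$ and $\Lambda_m=G_m^\top\Sigma_mN_m$. Then
\begin{equation}\label{iv}
B=AX_m+\lambda^{-1}Z\Lambda_m+U,
\end{equation}
where $U$ is independent of $\mathcal Y$ and has row covariance $S_m+\lambda^{-2}\Lambda_m^\top\Lambda_m$.

By \eqref{small} and Lemma~\ref{ltls}, $\|W-W_0\|=O_p(b_m)$ for a $\mathcal Y$-measurable matrix $W_0$ of norm $O_p(\sqrt m)$. In Model 1, $W_0=PA_0$. In Model 2,
\[
W_0=P[A_0,\Xi^+]\begin{bmatrix}I_n&0\\ \Phi_m^{-1}G_m^\top\Sigma_m^a&\Phi_m^{-1}\end{bmatrix},
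\]
where $\Sigma_m^a$ consists of the first $n$ columns of $\Sigma_m$. The block matrix has an invertible limit.

For $G=Q$, the nonrandom part of the right-hand side of \eqref{gram} is $J(H,K)$. For $G=I_p$ it is $J(H,LK)+\ip{MK}{SMK}$, by \eqref{M}. Under (iv), both are at least $c(\|H\|^2+\|K\|^2)$. In Model 1 we need only $J(H,0)\ge c\|H\|^2$, which follows from \eqref{Jid}. Thus in all cases, with probability tending to one,
\begin{equation}\label{rank}
W_0^\top W_0\ge cmI,\qquad W^\top W\ge cmI .
\end{equation}

\medskip
\emph{Step 2. The first stage.} We claim that
\begin{equation}\label{pilot}
\tilde Q-Q_m=o_p(m^{-1/4}).
\end{equation}
In Model 1 this follows from Lemma~\ref{ltls}. In Model 2 take $G_m=I_p$, so that $\Lambda_m=\Sigma_mN_m$. By \eqref{step2} and \eqref{iv}, the error of $(\hat X,\hat\Lambda)$ is $(W^\top W)^{-1}W^\top PU$. By \eqref{small} and \eqref{rank}, it is $O_p(b_m/\sqrt m)=o_p(m^{-1/4})$. The matrix $Q_m$ solves the system $L_mQ_m=I_n$, $\Lambda_m^\top Q_m=0$. The limit system is nonsingular, because the kernel of $L$ is the range of $N$ and $N^\top\Sigma N>0$. This proves \eqref{pilot}.

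Given $C$ and the first stage, the input of the second stage is normal with mean $\tilde Q$ and independent entries of variance $m^{-1/2}$. By \eqref{pilot}, the joint law of $C$ and this input is within $o(1)$ in total variation of the law of $(C,Q_m+m^{-1/4}Z_*)$. We may therefore use the latter input and condition on $Z_*$. By dominated convergence, it suffices to treat nonrandom matrices $G_m=Q_m+O(m^{-1/4})$.

\medskip
\emph{Step 3. The second stage.} Now $\Lambda_m=O(m^{-1/4})=o(\lambda)$. So the row covariance of $U$ tends to $S$, and $\|PU\|=O_p(\sqrt{\log m})$. In Model 2 the estimation error is again $(W^\top W)^{-1}W^\top PU$. In Model 1, formula \eqref{step1} gives the same expression with $PU$ replaced by
\[
P(B^--A^-X_m)=PU+(\sigma_m^2-\tilde\sigma^2)\sigma_m^{-2}\lambda^{-1}PZ\Lambda_m ,
\]
and the last term has norm $O_p(m^{-1/4})$. In both models
\[
(W-W_0)^\top PU=O_p(b_m\sqrt{\log m})=o_p(\sqrt m),\qquad W^\top W-W_0^\top W_0=o_p(m).
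\]
Hence $\sqrt m(\hat X_k-X_m)$ differs by $o_p(1)$ from the first $n$ rows of $\sqrt m(W_0^\top W_0)^{-1}W_0^\top U$.

Let $\Omega_0$ be the upper left $n\times n$ block of $(W_0^\top W_0/m)^{-1}$. Since $U$ is normal and independent of $\mathcal Y$,
\begin{equation}\label{rep}
\sqrt m(\hat X_k-X_m)=\Omega_0^{1/2}Z_0S^{1/2}+o_p(1),
\end{equation}
where $Z_0$ is standard normal and independent of $\Omega_0$. Both $\Omega_0$ and $\Omega_0^{-1}$ are $O_p(1)$, and $\hat\Omega-\Omega_0=o_p(1)$. Also $\hat S\to S$ in probability, because $\hat X_k-X_m=o_p(1)$. This proves (a).

\medskip
\emph{Step 4. The risk.} In Model 1, $\ip H{\Omega_0^{-1}H}=\|PA_0H\|^2/m$. In Model 2 the Schur complement formula gives
\[
\ip H{\Omega_0^{-1}H}=\min_K\frac1m\|P(A_0H-\Xi^+K)\|^2 .
\]
By \eqref{gram} and the lower bounds on $J$ from Step 1,
\[
\frac1m\|P(A_0H-\Xi^+K)\|^2\ge(1-o_p(1))J(H,K)
\]
simultaneously for all $H$ and $K$, where $K=0$ in Model 1. Consequently,
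\[
\|\Omega_0^{1/2}FS^{1/2}\|=\max_{H\neq0}\frac{\ip{FS^{1/2}}H}{\ip H{\Omega_0^{-1}H}^{1/2}}\le s_k(F)+o_p(1).
\]
By \eqref{rep}, the upper limit of the risk along the local sequence is at most $\E\ell(s_k(F)\gamma)$.

Suppose that $\cR_k(\hat X_k)>b>\E\ell(s_k(F)\gamma)$. Then there are $m_1<m_2<\cdots$ and, for $m=m_j$, parameters in the $1/j$-neighborhoods with risk greater than $b$. They extend to a local sequence, which is a contradiction. Together with Theorem~\ref{tlow}, this proves (b).

\medskip
\emph{Step 5. Arbitrary inputs in Model 1.} The class and the dictionary entered Steps 1--3 only through \eqref{rank}. The range of $P$ always contains the columns of $Y$, so
\[
\frac1mA_0^\top PA_0\ge\frac1mA_0^\top Y(Y^\top Y)^{-1}Y^\top A_0=V(V+\Psi)^{-1}V+o_p(1)=\Omega_{\tls}^{-1}+o_p(1).
\]
This gives \eqref{rank} and the bound on $\hat\Omega$, and (c) follows.

\subsection*{Proof of Corollary~\ref{cdich}}

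Lemma~\ref{ltls} and the argument at the end of Step 4 give $\cR_1(\hat X_{\tls})=\E\ell(s_{\tls}(F)\gamma)$. By \eqref{Jid},
\[
J(H,0)=\ip H{\Omega_{\tls}^{-1}H}+\Delta(H),
\]
so $s_1\le s_{\tls}$.

(a) Under (iv), $\Delta(H)\ge c\ip H{\Omega_{\tls}^{-1}H}$, and hence $s_1^2\le s_{\tls}^2/(1+c)$. The claim about $\hat X_2$ follows from \eqref{rep}.

(b) Let $\Delta(H)=0$ with $H\ne0$, and put $F=\Omega_{\tls}^{-1}HS^{-1/2}$. Inserting this $H$ in \eqref{s} gives $s_1(F)\ge s_{\tls}(F)$. If $n=1$, then $\Delta$ vanishes identically, by homogeneity and orthogonal invariance.

In Model 2, apply Theorem~\ref{tlow} with the losses $\ell_j(x)=\min\{1,(|x|-j)_+\}$. For any estimator and any $F\neq0$, we obtain $m_1<m_2<\cdots$ and parameters in the $1/j$-neighborhoods at which $\Pr(\sqrt{m_j}\,|\ip F{\hat X-X}|>j)>1/2$. They extend to a local sequence along which $\sqrt m$-consistency fails.

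\subsection*{Proof of Corollary~\ref{cex}}

We use two observations. First, suppose that the denoisers $\delta_m$ have a common Lipschitz constant. Then passing from $\cA_m$ to $\cA_m^\varepsilon$ increases the square root of their maximal normalized risk by at most $c\varepsilon$.

Second, let $A_0$ be random with $\E\dist^2(A_0,\cA_m)=o(m)$. Then $r(H)$ is at least the upper limit of the normalized Bayes risk. Indeed, outside $\cA_m^\varepsilon$ the loss of a nearly minimax denoiser is at most $c(1+\varepsilon^{-2})\dist^2(A_0,\cA_m)$, which has mean $o(m)$.

\medskip
(a) After a rotation of $\R^m$, only the first $m'=\kappa m+o(m)$ rows of $A_0\in\cA_m$ are nonzero. Multiply these rows of the observation by $(V+\kappa\Psi)^{-1}VH$ and set the others to zero. The normalized risk of this denoiser tends to $\ip H{D_*H}$, where
\[
D_*=(V^{-1}+\kappa^{-1}\Psi^{-1})^{-1}.
\]
The normalized Bayes risk has the same limit when the nonzero block is $\sqrt{m/m'}\,Z'V^{1/2}$, with $Z'\in\R^{m'\times n}$ standard normal. Replacing $Z'$ by $\sqrt{m'}Z'(Z'^\top Z')^{-1/2}$ gives an element of $\cA_m$. The mean square of this change in $Z'$ is at most $\E\|Z'^\top Z'-m'I_n\|^2/m'=O(1)$. By the two observations, $r(H)=\ip H{D_*H}$. It remains to substitute in \eqref{quad}, using $D_*+D_*(\Psi-D_*)^{-1}D_*=(D_*^{-1}-\Psi^{-1})^{-1}$.

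\medskip
(b) Let $A_0$ have rows $\alpha_1^\top,\dots,\alpha_m^\top$. The variables $\|A_0\|^2/m$ are uniformly integrable, so $\E\dist^2(A_0,\cA_m)=o(m)$. Observing the whole sequence $t_i=\alpha_i+\xi_i$ can only reduce the Bayes risk. Hence $r(H)\ge\ip H{D_*H}$.

Conversely, by martingale convergence and density, there is a function $g$ in the window dictionary for which
\[
\E\|g(t_{-j},\dots,t_j)-H^\top\alpha_0\|^2
\]
is arbitrarily close to $\ip H{D_*H}$. The corresponding denoisers have a common Lipschitz constant. Their normalized risk at $A_0$ is the integral of a fixed continuous function of quadratic growth against the empirical law of the blocks. It therefore converges to the displayed expectation, uniformly on $\cA_m$. The first observation now gives $r(H)=\ip H{D_*H}$ and the adequacy of the dictionary, with $\Psi'=\Psi$.

Finally, let $n=1$. If the $\alpha_i$ are i.i.d.\ centered normal, then $D_*=D$. Conversely, suppose that $D_*=D$. Then $Vt_i/(V+\Psi)$ is the conditional mean of $\alpha_i$ given the whole sequence, and hence given any finite block containing $t_i$. If $f$ is the density of that block, Tweedie's formula expresses this conditional mean as $t_i+\Psi\,\partial_i\log f$. Thus $\partial_i\log f=-t_i/(V+\Psi)$ for every $i$ in the block, and the $t_i$ are i.i.d.\ $N(0,V+\Psi)$. Dividing by the characteristic function of the noise shows that the $\alpha_i$ are i.i.d.\ $N(0,V)$.

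\end{document}
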